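# A Theory of Robust Learning against Adaptive Black-Box Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box attacker searches for adversarial examples by querying the labels of a predictor. Ashtiani, Pathak and Urner (2020) derived a sample-efficient robust learner from a query-efficient attacker, provided the attacker never misses an adversarial example and never queries outside the perturbation set. They asked what happens without these two conditions. We answer their question with matching upper and lower bounds. For classes of VC dimension $d$ and Littlestone dimension $L\le\infty$, and attackers that make $q$ queries in $r$ rounds, the worst-case sample complexity of learning under attack is
$$\Theta\big(\varepsilon^{-2}\,\ell\log(1+dq/\ell)\big),\qquad \ell=\min\{L,dr\}.$$
If some such attacker finds existing adversarial examples with probability $p$, then $O(\varepsilon^{-2}d\log(1/p))$ further samples give proper learning against *all* perturbations, and this is also tight. Finally, for every VC class, the number of samples that protects adversarial training from $q$ queries in the realizable case is bounded, logarithmic in $q$, or linear in $q$. We characterize the three cases.

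## 1 Introduction

Deployed classifiers are often attacked from the outside. The attacker submits inputs, reads the predicted labels, and uses them to search for a small perturbation that changes the prediction. The theory of robust learning mostly ignores this search and counts an example as lost once a harmful perturbation exists. Under that convention, adversarial training can fail with any amount of data: some classes of VC dimension one have no proper robust learner (Montasser et al., 2019).

Ashtiani et al. (2020) proposed taking the attacker's query budget into account. They showed that a class of VC dimension $d$ admitting a query-efficient attacker is robustly learnable from $\tilde O(d/\varepsilon^2)$ samples. Their theorem concerns realizable distributions and classes with proper compression schemes, and it places two conditions on the attacker. It must be *perfect*, finding an adversarial example whenever one exists. It must also be *local* (they say "proper"), querying only inside the perturbation sets. They left open whether attackers that violate either condition still lead to sample-efficient learners. Standard label-based attacks violate both: they start at a distant misclassified point, approach the decision boundary, and may fail (Brendel et al., 2018; Chen et al., 2020).

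The main difficulty is **adaptivity**. A local attacker has won as soon as it sees a wrong label, so only one sequence of its queries ever matters. A non-local attacker can use distant queries to find out which hypothesis it faces. With $q$ queries it can reach $2^q$ perturbations, and the one it reaches depends on the learner's output. We show that learning remains possible, but that the cost in samples can rise from $d\log q$ to $dq$.

Section 2 sets up the model. Section 3 gives the exact worst-case rate in terms of queries, rounds, success probability, VC dimension and Littlestone dimension. Section 4 shows that the linear dependence on $q$ already occurs for shallow threshold networks under $\ell_\infty$ perturbations. Section 5 identifies, class by class, when adaptivity helps the attacker.

## 2 Learning under Query-Bounded Attack

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$ and Littlestone dimension at most $L$, where $1\le d\le L\le\infty$. Each $x\in\mathcal X$ has a set $\mathcal U(x)\ni x$ of allowed perturbations. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, the *robust risk* of a predictor $g:\mathcal X\to\{0,1\}$ is
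$$R_{\mathcal U}(g)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):g(z)\ne y\big].$$
Logarithms are in base two, and we assume measurability throughout.

**Definition 1 (Query-Bounded Attacker).** Let $1\le r\le q$. A *$(q,r)$-procedure* is a deterministic algorithm that accesses a predictor $g$ only by asking for its values. It asks about at most $q$ points, in at most $r$ batches, and each batch may depend on earlier answers. Its *transcript* is the sequence of answers.

A *$(q,r)$-attacker* $A$ draws a random seed $\omega$, independent of the example. For each $(x,y,\omega)$ it runs a $(q,r)$-procedure that, whatever the answers, outputs a point $A^g(x,y,\omega)\in\mathcal U(x)$.

The queries may lie anywhere in $\mathcal X$. The attacker has unlimited computation and may be designed with knowledge of $\mathcal H$, $\mathcal U$, $\mathcal D$ and the learning rule. It does not see the training sample. The *attack risk* is
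$$R_A(g)=\Pr_{(x,y)\sim\mathcal D,\ \omega}\big[g(A^g(x,y,\omega))\ne y\big]\le R_{\mathcal U}(g).$$

**Definition 2 (Completeness).** An attacker is *$p$-complete* if, whenever $h\in\mathcal H$ labels some point of $\mathcal U(x)$ differently from $y$, it outputs such a point with probability at least $p$. It is *perfect* if $p=1$.

**Learning goals.** Write $\mathrm{OPT}_A=\inf_{h\in\mathcal H}R_A(h)$ and $\mathrm{OPT}_{\mathcal U}=\inf_{h\in\mathcal H}R_{\mathcal U}(h)$. A learner is *proper* if its output $\hat h$ lies in $\mathcal H$. For proper learners and perfect attackers the two risks coincide. Otherwise there are three natural goals, listed in Table 1, and we treat all of them. The first is meaningful even when no hypothesis is truly robust.

## 3 Sample Complexity for a General $\mathcal H$

Our bounds are expressed through
$$\Phi=\Phi(q,r)=\ell\log\Big(1+\frac{dq}{\ell}\Big),\qquad \ell=\min\{L,dr\}.$$
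For non-adaptive attackers ($r=1$) this is $d\log(1+q)$. For $L=\infty$ it is $dr\log(1+q/r)$, which reaches $dq$ at $r=q$. Rounds beyond $L/d$ do not increase it. Full proofs for this section are in Appendix B.

| Goal | Attacker | Rule | Samples, times $\varepsilon^2$ | Lower bound holds for |
|---|---|---|---|---|
| $R_A(\hat h)\le\mathrm{OPT}_A+\varepsilon$ | any | $\mathrm{ERM}_A$ | $\Phi$ | all learners |
| $R_A(\hat h)\le\mathrm{OPT}_{\mathcal U}+\varepsilon$ | any, unknown to the learner | RERM | $\Phi$ | proper learners |
| $R_{\mathcal U}(\hat h)\le\mathrm{OPT}_{\mathcal U}+\varepsilon$ | a $p$-complete one exists | RERM | $\Phi+d\log(1/p)$ | proper learners |

*Table 1: Worst-case sample complexity at constant confidence (Theorems 3.1–3.3). Every entry is tight up to a universal constant.*

### 3.1 Upper and Lower Bounds

We use two rules. The first trains against the given attacker. The second is idealized adversarial training and makes no reference to an attacker.

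> **$\mathrm{ERM}_A$.** Given $(x_i,y_i)_{i\le m}$, draw independent seeds $\omega_i$. Return any $h\in\mathcal H$ minimizing the number of $i$ with $h(A^h(x_i,y_i,\omega_i))\neq y_i$.
>
> **RERM.** Return any $h\in\mathcal H$ minimizing the number of $i$ for which some $z\in\mathcal U(x_i)$ has $h(z)\ne y_i$.

**Theorem 3.1.** *There is a universal constant $c$ such that the following holds for all $\mathcal U$, $\mathcal D$, $(q,r)$-attackers $A$, and $\varepsilon,\delta\in(0,1/2)$. If $m\ge c\,\varepsilon^{-2}(\Phi+\log(1/\delta))$, then with probability at least $1-\delta$:*

1. *every output $\hat h$ of $\mathrm{ERM}_A$ has $R_A(\hat h)\le\mathrm{OPT}_A+\varepsilon$;*
2. *every output $\hat h$ of RERM has $R_A(\hat h)\le\mathrm{OPT}_{\mathcal U}+\varepsilon$.*

*Call the problem realizable if some $h\in\mathcal H$ has $R_A(h)=0$ (for part 1) or $R_{\mathcal U}(h)=0$ (for part 2). In that case it suffices that*
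$$m\ge c\,\varepsilon^{-1}\big(\Phi+d\log(1/\varepsilon)+\log(1/\delta)\big).\tag{1}$$

Part 2 limits the harm done by robust overfitting. Adversarial training may leave adversarial examples near most test points, but at constant accuracy, exploiting them takes $\Omega(m/d)$ queries per point.

If even a weakly complete attacker exists, robust overfitting does not occur at all.

**Theorem 3.2.** *If $(\mathcal H,\mathcal U)$ admits a $p$-complete $(q,r)$-attacker, then the robust loss class*
$$\big\{(x,y)\mapsto\mathbf 1[\exists z\in\mathcal U(x):h(z)\ne y]\;:\;h\in\mathcal H\big\}$$
*has VC dimension $O(\Phi+d\log(1/p))$. Hence RERM achieves $R_{\mathcal U}(\hat h)\le\mathrm{OPT}_{\mathcal U}+\varepsilon$ with probability $1-\delta$ from $O\big(\varepsilon^{-2}(\Phi+d\log(1/p)+\log(1/\delta))\big)$ samples.*

Thus a $q$-query attacker that succeeds with probability only $2^{-q}$ already gives proper robust learning from $O(dq/\varepsilon^2)$ samples. No locality, realizability or compression assumption is needed.

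The proof uses only a test whose acceptance probability has a gap of $p$ between vulnerable and robust examples. A black-box certifier in the sense of Ashtiani et al. (2020), run on a point mass, is such a test. So VC classes that are certifiable with a bounded number of queries are also properly robustly learnable.

Both theorems are tight, already for unit balls on the line.

**Theorem 3.3.** *Let $\mathcal X=\mathbb R$ and $\mathcal U(x)=[x-1,x+1]$. Fix $d\le L$ and $r\le q$ with $\Phi\ge16$, and let $\varepsilon<1/64$ and $\delta=1/200$. Each statement below holds for some finite class of VC dimension at most $d$ and Littlestone dimension at most $L$, even if the learner knows the attacker.*

**(a)** *Given $p\in(0,1]$, there is a $p$-complete $(q,r)$-attacker, yet every proper learner needs $\Omega(\varepsilon^{-2}(\Phi+d\log(1/p)))$ samples to guarantee $R_{\mathcal U}(\hat h)\le\mathrm{OPT}_{\mathcal U}+\varepsilon$.*

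**(b)** *There is a deterministic $(q,r)$-attacker for which every learner, proper or not, needs $\Omega(\varepsilon^{-2}\Phi)$ samples to guarantee $R_A(\hat h)\le\mathrm{OPT}_A+\varepsilon$.*

*In the realizable case, both bounds hold with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$.*

Taking $p=1$ in part (a) gives the lower bound in the second row of Table 1.

**Remark 3.1 (Score-based attackers).** Suppose the predictor is $\mathbf 1[f>0]$, where $f$ ranges over a class of pseudo-dimension $d$, and a query reveals $f(z)$ quantized to $B$ fixed levels. Such a query amounts to $B-1$ parallel queries to the subgraph class, which has VC dimension $d$. The proof of Theorem 3.1 therefore applies with $\Phi=dr\log(1+qB/r)$. For an $r$-step attack that estimates gradients in $\mathbb R^n$ by finite differences, this is $O(dr\log(nB))$.

### 3.2 Proof Sketches

The losses of $h$ on $m$ attacked examples are determined by the transcripts of $m$ procedures, so we count joint transcripts.

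Joshi et al. (2025) count the runs of an iterated next-token generator in two ways. One applies Sauer's lemma to all points that might be queried. The other concatenates the runs into a single tree and applies the sequential Sauer lemma. Here these arguments give VC bounds of $O(dq)$ and $O(L\log(1+q))$. Counting round by round, as Baum and Haussler (1989) do for networks, gives $O(dr\log(1+q))$. To obtain $\Phi$ in every regime, we first reduce from $m$ procedures to $d$ of them.

**Lemma 3.4.** *Let $T_1,\dots,T_m$, with $m\ge d$, be finite binary decision trees that query points of $\mathcal X$. For $J\subseteq[m]$, let $N_J$ be the number of distinct tuples of leaves that members of $\mathcal H$ reach in $(T_i)_{i\in J}$. Then*
$$N_{[m]}\le\sum_{|J|=d}N_J.$$

The proof extends the linear-algebraic proof of Sauer's lemma (Smolensky, 1997) to adaptive queries. Li (2026) uses a spanning statement of a similar kind for autoregressive traces. Applying the last two counts to only $d$ procedures yields the following.

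**Lemma 3.5.** *Any $m\ge d$ many $(q,r)$-procedures have at most $(em/d)^d\,2^{6\Phi}$ joint transcripts on $\mathcal H$.*

Theorem 3.1 then follows from uniform convergence. For Theorem 3.2, we repeat the attack $\mathrm{poly}(1/p)$ times on each example. Repetitions increase only $m$ in Lemma 3.5, so their cost is logarithmic.

The lower bounds combine two devices. As in Joshi et al. (2025), a class of VC dimension one reveals a long secret, one symbol at a time, to anyone who knows the preceding symbols. As in Montasser et al. (2019), each hypothesis has private points inside the perturbation sets. The attacker reads the secret far from the example and then goes directly to the private point.

### 3.3 Unknown Attackers and Perturbation Sets

$\mathrm{ERM}_A$ requires a description of $A$, and RERM requires one of $\mathcal U$. Montasser et al. (2021) consider a learner that has neither, but can run the attacker against predictors of its choice. Their sample bound for imperfect attackers, which may inspect the whole predictor, scales with the Littlestone dimension. For query-bounded attackers, finite VC dimension is enough.

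> **Random Probing.** Run the attacker $n$ times on each training example $(x_i,y_i)$, with fresh seeds. In each run, answer every new query with a fair coin. Label each returned point $y_i$, and return any $h\in\mathcal H$ consistent with these points.

**Theorem 3.6.** *Suppose some $h\in\mathcal H$ has $R_{\mathcal U}(h)=0$. For every $(q,r)$-attacker, Random Probing with $m$ as in (1) and $n=2^q\,\mathrm{poly}(m,q,1/\delta)$ achieves $R_A(\hat h)\le\varepsilon$ with probability at least $1-\delta$.*

## 4 Threshold Networks

The classes in Theorem 3.3 are built for the purpose. We now consider a standard one. A network of linear threshold units with $W$ weights has VC dimension $O(W\log W)$ (Baum and Haussler, 1989). By Theorem 3.1, at constant accuracy, RERM withstands $q$ non-adaptive queries after $O(W\log W\log(1+q))$ samples. It withstands $q$ adaptive queries after $O(Wq\log W)$ samples. The latter bound is tight up to the logarithm.

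**Theorem 4.1.** *For all $1\le q\le n$ there is a depth-four threshold architecture with $W=\Theta(n)$ weights such that the following holds for unit $\ell_\infty$ perturbations. There are a robustly realizable distribution and a $q$-query attacker for which, on every sample of size at most $nq/2$, some output of RERM has clean error $0$ and attack risk at least $1/2$.*

The network stores $q$ bits in each of $n$ weights, as in bit-extraction constructions (Bartlett et al., 1998). The attacker extracts the bits by binary search, and the network only verifies them. Appendix C gives the construction.

## 5 When Does Adaptivity Help the Attacker?

The rate $\Phi$ is a worst case over classes. We now fix a class $\mathcal H$ and determine its own rate.

Let $m_{\mathcal H}(q)$ be the least sample size with the following guarantee. For every $\mathcal U$, every robustly realizable $\mathcal D$ and every $q$-query attacker, with probability at least $0.9$, all outputs of RERM have attack risk at most $0.1$.

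The Littlestone dimension of $\mathcal H$ does not determine this quantity. What matters is whether the attacker can tell apart hypotheses that err in different places.

**Definition 3 (Stars).** Hypotheses $h_1,\dots,h_n\in\mathcal H$ form a *star* if there are points $z_1,\dots,z_n$ and a label $y$ such that $h_i(z_j)\ne y$ exactly when $i=j$. Let $\sigma_{\mathcal H}(q)$ be the largest size of a star whose members reach distinct leaves of some decision tree of depth at most $q$.

These are the stars of Hanneke and Yang (2015), restricted to a single label. Wu et al. (2023) combine stars with Littlestone trees in a different way, for sequential prediction.

**Lemma 5.1 (Removing Adaptivity).** *Let $\sigma=\sigma_{\mathcal H}(q)$, and fix a $q$-query attacker and a triple $(x,y,\omega)$. There is a set $Z\subseteq\mathcal U(x)$ of size $O(d\sigma^2\log(2\sigma))$ such that every $h\in\mathcal H$ on which the attack succeeds has $h(z)\ne y$ for some $z\in Z$.*

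So every attacker is dominated on $\mathcal H$ by a local, non-adaptive one with $\mathrm{poly}(d,\sigma)$ queries. This gives a complete classification, proved in Appendix D.

**Theorem 5.2 (Trichotomy).** *Every nonempty class of VC dimension at most $d$ satisfies*
$$\tfrac12\log\sigma_{\mathcal H}(q)-1\;\le\;m_{\mathcal H}(q)\;\le\;O\big(d\log(2d\,\sigma_{\mathcal H}(q))\big).$$
*As $q\to\infty$, exactly one of the following holds.*

1. *The stars of $\mathcal H$ have bounded size, and $m_{\mathcal H}(q)=O(1)$.*
2. *The stars have unbounded size but bounded Littlestone dimension, and $m_{\mathcal H}(q)=\Theta(\log q)$.*
3. *The stars have unbounded Littlestone dimension, and $m_{\mathcal H}(q)=\Theta(q)$.*

Thresholds on the line, intervals on the line and halfplanes fall under cases 1, 2 and 3 respectively, although all three classes have infinite Littlestone dimension.

## 6 Discussion and Future Directions

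The question of Ashtiani et al. (2020) has a positive answer for attackers that are non-local, imperfect, or both. The two relaxations have different costs:

- Dropping locality admits adaptivity, which raises the worst-case rate from $d\log(1+q)$ to $dq$.
- Lowering the success probability to $p$ adds only $d\log(1/p)$.
- With no completeness at all, the attack risk is still learnable at rate $\Phi$.

**Relationship to Improper Robust Learning.** Against the benchmark $\mathrm{OPT}_{\mathcal U}$, improper learners need no assumption on the attacker (Montasser et al., 2019), and Montasser (2026) makes their dependence on $d$ linear. The restriction to proper learners in Theorem 3.3(a) is therefore necessary. Those results do not cover RERM or the benchmark $\mathrm{OPT}_A$. For that benchmark, Theorem 3.3(b) shows that improper learning does not improve the worst-case rate.

**Relationship to Other Query Models.** The non-adaptive rate $d\log q$ is familiar from multiple-instance learning (Sabato and Tishby, 2012) and finite perturbation sets (Attias et al., 2022). Głuch and Urbanke (2021) lower-bound the queries needed to attack a learning algorithm through the randomness of its decision boundary. Theorem 3.1 instead applies to every minimizer over any VC class. For end-to-end autoregressive learning, Hanneke et al. (2026) find essentially every rate between constant and linear in the number of steps. Theorem 5.2, which takes the worst case over query strategies, allows only three.

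**Further Open Questions.** Our results are statistical, and the rules may be expensive to compute. Can the $2^q$ attacker calls in Theorem 3.6 be avoided for natural classes? Theorems 4.1 and 5.2 allow RERM to break ties badly. What is the corresponding classification for the best proper learner?

## Appendix A. Technical Preliminaries

A class *shatters* a set if it realizes every labeling of it, and its VC dimension is the largest size of a shattered set. Its Littlestone dimension is the largest depth of a complete decision tree in which every leaf is reached by some member. Its growth function $\Gamma(n)$ is the largest number of labelings it induces on $n$ points. We use the following standard facts.

**(F1) Sauer's lemma.** If the VC dimension is at most $d$, then $\Gamma(n)\le\sum_{i\le d}\binom ni\le(en/d)^d$ for $n\ge d$.

**(F2) Sequential Sauer lemma.** The Littlestone dimension equals the optimal mistake bound of a deterministic online learner (Littlestone, 1988). A class of Littlestone dimension at most $L$ reaches at most $\sum_{i\le L}\binom ni$ leaves of any decision tree of depth at most $n$. Indeed, a reached leaf is determined by the steps on its path at which that learner errs (Ben-David et al., 2009).

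**(F3) Uniform convergence** (Anthony and Bartlett, 1999, Chapter 4). For a binary class of VC dimension $D$, $O(\varepsilon^{-2}(D+\log(1/\delta)))$ samples make all empirical means $\varepsilon$-accurate with probability $1-\delta$.

**(F4) Nets** (Blumer et al., 1989). For $m\ge8/\varepsilon$, the probability that some member with mean at least $\varepsilon$ vanishes on $m$ i.i.d. points is at most $2\Gamma(2m)2^{-\varepsilon m/2}$. For VC dimension at most $d$, this is at most $\delta$ once $m$ is a large enough multiple of $\varepsilon^{-1}(d\log(2/\varepsilon)+\log(1/\delta))$.

**(F5) Lower bounds** (Anthony and Bartlett, 1999, Chapter 5). For $K\ge2$, $\varepsilon<1/64$ and $\delta=1/200$, learning the class of all binary functions on $K$ points requires $\Omega(K/\varepsilon^2)$ samples agnostically and $\Omega(K/\varepsilon)$ in the realizable case.

For all $a,t>0$ we have $\log(at)\le at$, that is,
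$$\log t\le at+\log(1/a).\tag{2}$$

We also need two properties of $\Phi$. Since $d\le\ell\le dq$, we have $\Phi\ge\ell\ge d$. Doubling $r$ at most doubles $\ell$, and $t\mapsto t\log(1+a/t)$ is increasing, so
$$\Phi(2q,2r)\le2\Phi(q,r).\tag{3}$$

## Appendix B. Proofs from Section 3

### B.1 Counting Transcripts

**Proof of Lemma 3.4.** We work in the vector space of real functions on $\mathcal H$. For a node $v$, let $\chi_v(h)$ indicate that $h$ reaches $v$. If $v$ is internal and queries $x_v$, let $\phi_v(h)=\chi_v(h)\,h(x_v)$. The two children of $v$ have indicators $\phi_v$ and $\chi_v-\phi_v$. By induction on depth,
$$\chi_v\in\operatorname{span}\big(\{1\}\cup\{\phi_u:u\text{ is a strict ancestor of }v\}\big).\tag{4}$$

A *monomial* is a product $\prod_{i\in J}\phi_{v_i}$, where $J\subseteq[m]$ and $v_i$ is an internal node of $T_i$. Its *weight* is $\sum_{i\in J}(1+\operatorname{depth}(v_i))$. By (4), the indicator of any tuple of leaves lies in the span $V$ of the monomials. The indicators of the reached tuples are nonzero and have disjoint supports, so $N_{[m]}\le\dim V$.

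Consider a monomial with $|J|>d$, and choose $I\subseteq J$ of size $d+1$. Some pattern $(c_i)_{i\in I}$ on the points $(x_{v_i})_{i\in I}$ is realized by no $h\in\mathcal H$. This follows from the VC bound if the points are distinct, and is immediate if two coincide. Thus $\prod_{i\in I}\big(h(x_{v_i})-(1-c_i)\big)=0$ for all $h\in\mathcal H$. Multiplying by $\prod_{i\in I}\chi_{v_i}\prod_{i\in J\setminus I}\phi_{v_i}$ gives
$$\prod_{i\in I}\big(\phi_{v_i}-(1-c_i)\chi_{v_i}\big)\prod_{i\in J\setminus I}\phi_{v_i}=0.$$

Expand the product. One term is the original monomial. In every other term, at least one $\phi_{v_i}$ is replaced by a multiple of $\chi_{v_i}$. By (4), each such term is a combination of monomials of smaller weight.

By induction on weight, $V$ is spanned by the monomials with $|J|\le d$. Each of these is a function of the leaves reached in some $d$ of the trees. The functions of the leaves reached in $(T_i)_{i\in J}$ form a space of dimension $N_J$. Hence $\dim V\le\sum_{|J|=d}N_J$. ∎

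**Proof of Lemma 3.5.** Listing each batch in order turns a procedure into a decision tree of depth at most $q$. Since $\binom md\le(em/d)^d$, Lemma 3.4 reduces the claim to showing that $d$ procedures have at most $2^{6\Phi}$ joint transcripts. Put $u=dq/\ell\ge1$.

*Case $\ell=L$.* Running the $d$ procedures one after another gives a tree of depth at most $dq$. By (F2), at most $(edq/L)^L=(eu)^\ell$ of its leaves are reached.

*Case $\ell=dr$.* Here $u=q/r$. Run the $d$ procedures in parallel for exactly $r$ rounds, allowing empty batches. Let $n_t$ be the total number of queries in round $t$, and let $k_t=\lfloor n_t/d\rfloor+1$. The queries of round $t$ are determined by earlier answers. There are at most $k_td$ of them, so by (F1) they have at most $(ek_t)^d$ possible answers.

In every run, $\sum_tk_t\le q+r\le2q$. There are $\binom{2q}r\le(2eu)^r$ sequences of $r$ positive integers with this property. By the AM–GM inequality, each sequence accounts for at most $\prod_t(ek_t)^d\le(2eu)^{dr}$ transcripts.

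In both cases the count is at most $(2eu)^{2\ell}$. Since $2eu\le8u\le(1+u)^3$ for $u\ge1$, this is at most $2^{6\Phi}$. ∎

### B.2 Proof of Theorem 3.1

**Lemma B.1.** *Let $f(h;\xi)\in\{0,1\}$ be a loss that, for each $\xi$, is computed from $h$ by a $(2q,2r)$-procedure. Let $\xi_1,\dots,\xi_m$ be i.i.d. For a universal constant $c$, each of the following holds with probability at least $1-\delta$.*

1. *If $m\ge c\,\varepsilon^{-2}(\Phi+\log(1/\delta))$, the empirical and expected losses of every $h\in\mathcal H$ differ by at most $\varepsilon$.*
2. *If $m$ satisfies (1), every $h\in\mathcal H$ with zero empirical loss has expected loss at most $\varepsilon$.*

*Proof.* By Lemma 3.5 and (3), the loss class has $\Gamma(m)\le(em/d)^d2^{12\Phi}$ for $m\ge d$. If it shatters $m\ge d$ points, then (2) with $a=1/(2e)$ gives
$$m\le d\log(em/d)+12\Phi\le m/2+d\log(2e)+12\Phi.$$
Its VC dimension is therefore $O(\Phi)$, and (F3) gives part 1.

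For part 2, (2) with $a=\varepsilon/(8e)$ gives
$$\log\Gamma(2m)\le\varepsilon m/4+d\log(8e/\varepsilon)+12\Phi.$$
The bound in (F4) is then at most $\delta$ once $m\ge4\varepsilon^{-1}\big(12\Phi+d\log(8e/\varepsilon)+\log(2/\delta)\big)$. ∎

To prove the theorem, take $\xi=(x,y,\omega)$ and $f(h;\xi)=\mathbf 1[h(A^h(x,y,\omega))\ne y]$. This loss is computed by running the attack and querying its output, which is a $(2q,2r)$-procedure. Lemma B.1 gives both claims about $\mathrm{ERM}_A$, after adjusting $c$.

For RERM, draw the seeds $\omega_i$ for the analysis only, and write $\hat R$ for empirical risks. The attacker's output lies in $\mathcal U(x)$, so $\hat R_A(h)\le\hat R_{\mathcal U}(h)$ for all $h$. Fix $h^\circ\in\mathcal H$ with $R_{\mathcal U}(h^\circ)\le\mathrm{OPT}_{\mathcal U}+\varepsilon/3$. By Lemma B.1 and Hoeffding's inequality for $h^\circ$, with probability at least $1-\delta$,
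$$R_A(\hat h)\le\hat R_{\mathcal U}(\hat h)+\tfrac\varepsilon3\le\hat R_{\mathcal U}(h^\circ)+\tfrac\varepsilon3\le\mathrm{OPT}_{\mathcal U}+\varepsilon.$$
In the realizable case, $\hat R_A(\hat h)\le\hat R_{\mathcal U}(\hat h)=0$ almost surely, and part 2 of the lemma applies. ∎

### B.3 Proof of Theorem 3.2

Consider any randomized $(2q,2r)$-procedure that accepts with probability at most $\alpha$ when the robust loss is $0$, and at least $\alpha+p$ when it is $1$. Running the attacker and checking its output is such a test, with $\alpha=0$.

Suppose the robust loss class shatters $m\ge d$ examples. For each $s\in\{0,1\}^m$, fix $h_s\in\mathcal H$ with loss vector $s$. Draw $n=\lceil6/p^2\rceil$ independent seeds for each example. Set $\hat s_i=1$ if the test accepts $h_s$ on example $i$ for more than an $\alpha+p/2$ fraction of its seeds, and $\hat s_i=0$ otherwise. Hoeffding's inequality gives
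$$\Pr[\hat s_i\ne s_i]\le e^{-np^2/2}<1/20.$$

We can therefore fix the seeds so that the Hamming distance between $\hat s$ and $s$, averaged over $s$, is at most $m/20$. For at least half of all $s$, this distance is then at most $m/10$. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ elements, so $\hat s$ takes at least $2^{m/2-1}$ values.

On the other hand, $\hat s$ is determined by the joint transcript of $mn$ deterministic procedures. Lemma 3.5, (3) and (2) give
$$\frac m2-1\le d\log\frac{emn}d+12\Phi\le\frac m4+d\log(4en)+12\Phi.$$
Thus $m=O(\Phi+d\log(1/p))$. The sample bound follows from (F3). ∎

### B.4 Proof of Theorem 3.3

**A reduction.** Suppose there are labeled examples $e_{i,c}$, for $i\in[K]$ and $c\in\{0,1\}$, with two properties.

- **(P1)** For every $\beta\in\{0,1\}^K$, some $h\in\mathcal H$ has loss $\mathbf 1[\beta_i\ne c]$ on each $e_{i,c}$.
- **(P2)** For every $i$, each predictor the learner may output has loss $1$ on $e_{i,0}$ or on $e_{i,1}$.

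Given a sample from a distribution on $[K]\times\{0,1\}$, replace each $(i,c)$ by $e_{i,c}$ and run the learner. By (P2), we can choose $\hat\beta_i$ so that its output has loss $1$ on $e_{i,1-\hat\beta_i}$. The classification error of $\hat\beta$ is then at most the risk of that output. By (P1), the best risk in $\mathcal H$ is at most the best classification error, and realizability is preserved. So the lower bounds (F5) apply. It remains to obtain (P1) and (P2) with large $K$.

**The blocks.** Let $s=\lfloor\ell/d\rfloor$ and $b=\lfloor q/s\rfloor$, so that $1\le s\le r$ and $b\ge1$. Take the complete $(b+1)$-ary tree of depth $s$, and put $k=\lfloor s\log(b+1)\rfloor$. Fix a surjection $\beta$ from its leaves onto $\{0,1\}^k$, and distinct offsets $t_v\in(0,1/4)$ for the leaves $v$. Since $(b+1)^2\ge1+q/s$ and $\ell/2\le ds\le\ell$,
$$K:=dk\ge\frac{ds}4\log\Big(1+\frac qs\Big)\ge\frac\Phi8\ge2.$$

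A *block* contains one *hint point* for each non-root node, and $k$ *centers* $a_1,\dots,a_k$. These points are at mutual distance at least $10$, and the block is an interval extending at least $10$ beyond them on both sides. Place $d$ blocks at mutual distance greater than $2$.

A hypothesis chooses one leaf $v$ in each block, independently across blocks. It equals $1$ on the hint points of the nodes on the path to $v$, and on some points near the centers, specified below. It equals $0$ everywhere else.

**The dimensions.** In both constructions below, the set of leaves that label a given point $1$ is either empty or the set of leaves below some node. Two such sets are nested or disjoint, so no two points of one block are shattered. Hence the VC dimension is at most $d$.

For the Littlestone dimension, consider an online learner that keeps, in each block, a node $u$ known to lie on the chosen path, initially the root. It predicts $1$ exactly on the points whose node is $u$ or an ancestor of $u$. These predictions of $1$ are always correct, and each mistake reveals a deeper node of the path. The learner makes at most $ds\le L$ mistakes.

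**Decoding.** Given any predictor $g$ and a block, start at the root. Query the hints of the first $b$ children in one batch. Move to the first child labeled $1$, or to the last child if there is none, and repeat. This reaches a leaf in $s\le r$ rounds with $sb\le q$ queries. If $g\in\mathcal H$, it is the leaf chosen by $g$.

**Part (a).** In each block, let $e_{i,c}=(a_i+4c,\,0)$. A hypothesis with leaf $v$ also equals $1$ at the points $a_i+4(1-\beta_i(v))+t_v$, for $i\in[k]$. Its robust loss on $e_{i,c}$ is $\mathbf 1[\beta_i(v)\ne c]$. Over the $d$ blocks, this gives (P1), and (P2) for proper learners.

For any $x$, the set $\mathcal U(x)$ meets at most one block. Decoding that block determines the hypothesis on all of $\mathcal U(x)$. The attacker outputs a point that the decoded hypothesis misclassifies if there is one, and $x$ otherwise. It is perfect, and hence $p$-complete.

If $d\lfloor\log(1/p)\rfloor>K$, use instead a tree of depth one with $2^k$ leaves, where $k=\lfloor\log(1/p)\rfloor$. Both dimensions are then at most $d$. An attacker that guesses the leaf uniformly, without queries, is $p$-complete. The better of the two constructions has $\Omega(\Phi+d\log(1/p))$ pairs of examples.

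**Part (b).** In each block, let $e_{i,0}=(a_i-\frac12,\,0)$ and $e_{i,1}=(a_i+\frac12,\,1)$. A hypothesis with leaf $v$ equals $1$ at every $a_i+\frac12$, and equals $\beta_i(v)$ at $a_i+t_v$. In particular, all hypotheses classify the unperturbed examples correctly.

On either $e_{i,0}$ or $e_{i,1}$, the attacker decodes a leaf $v$ and outputs $a_i+t_v$, which lies in both perturbation sets. On any other example it outputs the input point. A hypothesis with leaf $v$ has attack loss $\mathbf 1[\beta_i(v)\ne c]$ on $e_{i,c}$, which gives (P1). For an arbitrary predictor, the two examples have opposite labels and are moved to the same point, which gives (P2). ∎

### B.5 Proof of Theorem 3.6

Every point returned for example $i$ lies in $\mathcal U(x_i)$, so a consistent hypothesis exists almost surely. Let $\pi_i(h)$ be the probability, over the seed, that the attack on $h$ succeeds at $(x_i,y_i)$.

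For a fixed seed and a fixed $h$, the coins agree with $h$ throughout a run with probability at least $2^{-q}$. One probe therefore returns a point that $h$ misclassifies with probability at least $2^{-q}\pi_i(h)$.

Put $\eta=2^{-q}\delta/(3m)$, and take $n$ to be a large enough multiple of $\eta^{-1}(d\log(2/\eta)+\log(3m/\delta))$. Apply (F4) to the sets $\{z:h(z)\ne y_i\}$ and take a union bound over $i$. With probability at least $1-\delta/3$, every consistent $h$ has $\pi_i(h)\le\delta/(3m)$ for all $i$.

Now draw fresh seeds $\omega_1,\dots,\omega_m$ for the analysis. Except with further probability $\delta/3$, the returned hypothesis has zero attack loss on $(x_i,y_i,\omega_i)_{i\le m}$. These triples are i.i.d., so part 2 of Lemma B.1, with failure probability $\delta/3$, completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

Write an input as $(\alpha,\gamma,u)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^q$. For $\theta_1,\dots,\theta_n\in\{0,\dots,2^q-1\}$, define a network $h_\theta$ as follows. The first layer computes
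$$S_j=\mathbf 1[\alpha_j\ge2],\qquad G_i=\mathbf 1[\gamma_i\ge2],\qquad B_i=\mathbf 1[u_i\ge\tfrac12].$$
With $\Delta=\sum_j\theta_jS_j-\sum_i2^{i-1}B_i$, the second layer computes
$$P=\mathbf 1[\Delta\ge0],\quad Q=\mathbf 1[\Delta\le0],\quad E=\mathbf 1\Big[\sum_iG_i\le0\Big],\quad C_i=G_i\wedge B_i.$$
The third layer computes $C=\bigvee_iC_i$. The output is
$$\mathbf 1[3P+2E+Q+C\ge5]=P\wedge\big(E\vee(Q\wedge C)\big).$$
This architecture has $\Theta(n)$ weights. Let $\mathcal H$ consist of all its weight settings.

Let $\mathcal D$ be uniform on the $nq$ points $x_{j,i}=(4\mathbf e_j,4\mathbf e_i,0)$, all labeled $0$. Throughout the unit ball around $x_{j,i}$ we have $S=\mathbf e_j$, $G=\mathbf e_i$ and $E=0$. So $h_\theta$ outputs $1$ there exactly when $B$ is the binary expansion of $\theta_j$ and $B_i=1$. Thus $h_\theta(x_{j,i})=0$ always, and $x_{j,i}$ is vulnerable exactly when bit $i$ of $\theta_j$ is $1$. In particular, $h_0$ has robust risk zero.

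For $u\in\{0,1\}^q$ we have
$$h_\theta(4\mathbf e_j,0,u)=\mathbf 1\Big[\theta_j\ge\sum_i2^{i-1}u_i\Big].$$
On input $x_{j,i}$, the attacker finds the binary expansion $u^*$ of $\theta_j$ with $q$ such queries. It outputs $(4\mathbf e_j,4\mathbf e_i,u^*)\in\mathcal U(x_{j,i})$, and succeeds whenever $x_{j,i}$ is vulnerable.

Given a sample of size at most $nq/2$, set bit $i$ of $\theta_j$ to $1$ exactly when $x_{j,i}$ is absent from the sample. Then $h_\theta$ has zero empirical robust loss and attack risk at least $1/2$. ∎

## Appendix D. Proofs from Section 5

**Proof of Lemma 5.1.** We combine duality with a net, a standard route to small hitting sets (Alon and Kleitman, 1992).

Let $\mathcal G\subseteq\mathcal H$ be the set of hypotheses on which the attack succeeds. We may assume it is nonempty. Let $z(h)$ be the output of the attack on $h$, and let $Z_0\subseteq\mathcal U(x)$ be the finite set of possible outputs. For $h\in\mathcal G$, put $E_h=\{z\in Z_0:h(z)\ne y\}$, so that $z(h)\in E_h$. Let $n=\sigma+1$.

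We claim that for every finitely supported distribution $\nu$ on $\mathcal G$, some $z\in Z_0$ satisfies $\Pr_{h\sim\nu}[z\in E_h]\ge1/n^2$. Suppose not, and draw $h_1,\dots,h_n$ independently from $\nu$. For $i\ne j$, the event $z(h_j)\in E_{h_i}$ has probability less than $1/n^2$. With positive probability none of these events occurs. Then the $h_i$ form a star with points $z(h_i)$. These points are distinct, so the $h_i$ reach distinct leaves of the attacker's tree. This contradicts $n>\sigma$.

There are finitely many distinct sets $E_h$. By the minimax theorem, some distribution $\mu$ on $Z_0$ has $\mu(E_h)\ge1/n^2$ for all $h\in\mathcal G$. These sets form a family of VC dimension at most $d$. By (F4), some $O(dn^2\log n)$ points of $Z_0$ meet all of them. ∎

**Proof of Theorem 5.2.** Write $\sigma=\sigma_{\mathcal H}(q)$.

*Upper bound.* For each $\xi=(x,y,\omega)$, let $Z_\xi$ be the set given by Lemma 5.1, and put
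$$f(h;\xi)=\mathbf 1[\exists z\in Z_\xi:h(z)\ne y].$$
On $\mathcal H$, this loss lies between the attack loss and the robust loss. It is computed in one round with $Q=O(d\sigma^2\log(2\sigma))$ queries. Every output of RERM has zero empirical $f$-loss almost surely. Part 2 of Lemma B.1, with $\Phi(Q,1)=d\log(1+Q)$, gives $m_{\mathcal H}(q)=O(d\log(2d\sigma))$.

*Lower bound.* Let $k=\lfloor\log\sigma\rfloor-1$. The claim is trivial unless $k\ge1$. Take a star of size $\sigma$, with label $y$, whose members reach distinct leaves of a tree of depth at most $q$. Since $1+k+2^k\le\sigma$, we can select distinct hypothesis–point pairs from it and name them $(h_0,z_0)$, $(h_i,z_i)$ for $i\in[k]$, and $(h_B,z_B)$ for $B\subseteq[k]$.

Let $\mathcal D$ be uniform on $(z_1,y),\dots,(z_k,y)$. Put
$$\mathcal U(z_i)=\{z_i\}\cup\{z_B:i\in B\}\quad\text{for }i\in[k],$$
and $\mathcal U(x)=\{x\}$ elsewhere. Then $h_0$ has robust risk zero.

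On input $(z_i,y)$, the attacker runs the tree. If it reaches the leaf of some $h_B$ with $i\in B$, it outputs $z_B$. In all other cases it outputs the input point.

Given at most $k/2$ samples, let $B$ be the set of unseen indices. Then $h_B$ has zero empirical robust loss and attack risk $|B|/k\ge1/2$. Hence $m_{\mathcal H}(q)>k/2\ge\frac12\log\sigma-1$.

*The three rates.* If the stars have bounded size, then $\sigma$ is bounded. If they have unbounded size, then $\sigma\ge q+1$, because querying $q$ of the points of a star of size $q+1$ identifies its members. If, in addition, every star has Littlestone dimension at most $L_0$, then $\sigma\le(q+1)^{L_0}$ by (F2). Otherwise some star reaches every leaf of a complete tree of depth $q$. Keeping one member per leaf gives $\sigma=2^q$. Substituting into the two bounds proves the theorem. ∎

**The examples.** Threshold functions on the line are nested, so they contain no star of size two.

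Intervals contain arbitrarily large stars, formed by singletons. A star of intervals with $y=1$ has at most two members. In a star with $y=0$, each interval contains exactly one of the points $z_i$, so every real number lies in at most two members. Predicting $0$ until the first mistake therefore leaves at most two candidates, and the star has Littlestone dimension at most two.

Finally, the halfplanes $h_i(a,b)=\mathbf 1[b\le2ia-i^2]$, for $i\in[n]$, form a star with $y=0$ and $z_j=(j,j^2)$. They satisfy $h_i(t/2,0)=\mathbf 1[i\le t]$, so binary search shows that this star has Littlestone dimension at least $\lfloor\log n\rfloor$.
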